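# Recursive feasibility in expectation for stochastic MPC: a counterexample and a short proof of the mean-square form

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the measured-state stochastic model predictive control scheme of Fiacchini, Mammarella and Dabbene, for linear systems with i.i.d. zero-mean noise and under their ellipsoidal design conditions. Their main theorem asserts that the optimal constraint relaxation does not increase in expectation. First, we show that the theorem cannot be proved as printed: for noise with full support, the assertion is false unless the relaxation is identically zero. Second, under the original hypotheses, we give a short self-contained proof of the form that the original argument supports. The problem is always solvable, the shifted solution satisfies the next constraints in mean square with unchanged radii, and the relaxed chance constraints hold from the first prediction step on. We also prove that, at each step, the optimal relaxation does not increase with at least the design probability, and that it does not increase in expectation once it exceeds an explicit threshold.

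## 1 INTRODUCTION

A stochastic model predictive control (SMPC) scheme needs a solvable optimization problem at every step. For bounded disturbances, this is ensured by tightening the constraints so that the previous solution, shifted and corrected by feedback, remains feasible [3]. An unbounded disturbance can exceed any such margin.

Two remedies are common. The first initializes the problem at a predicted state, or between the predicted and the measured one [4,5,6]. The second keeps the measured state and adjusts the constraints [7,8]. Fiacchini, Mammarella and Dabbene [1] follow the second route, enlarging ellipsoidal constraints as little as possible. Their main result [1, Theorem 3] states that this relaxation does not increase in conditional expectation. Their sequel [2] uses the same tightening and the same shifted solution; its theorems are not examined here.

Our aim was a simpler proof of that result at full strength. **This aim cannot be met, because the statement is false**, in particular for the Gaussian double integrator used in [1] (Proposition 1). The argument in [1] supports a different property: the shifted solution satisfies each constraint in mean square. Theorem 1 proves this property under the original hypotheses, together with solvability and the chance constraints at all prediction steps $\ell\ge1$. Theorem 2 gives valid bounds on the optimal relaxation itself.

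The simplification comes from continuing the nominal plan beyond the horizon *before* shifting it, as in standard dual-mode prediction [9]. State, input and terminal constraints then all have the same form. One scalar estimate replaces the five cases and the covariance computations of [1, Appendix B], and the case analysis for the terminal set in [1, Theorem 1] disappears. No result of [1] is used.

Several ideas are borrowed. The shifted solution is that of [3,1]. That increments of the tightening pay for slack variables is the mechanism of predictive control barrier functions [10]. Feasibility of the shifted solution on a likely event is studied in [11] and [12, Theorem 3].

Section 2 recalls the claim and refutes it. Section 3 contains two lemmas, and Section 4 states the theorems, which are proved in the Appendix. Section 5 solves an example exactly, and Section 6 concludes.

**Notation.** We write $a_+=\max\{a,0\}$ and $\mathbb N_a^b=\{a,\dots,b\}$. The Euclidean norm is $\|\cdot\|$. Given $W_x,W_u\succ0$, we set $|x|=\|W_x^{-1/2}x\|$ for state vectors and $|u|=\|W_u^{-1/2}u\|$ for input vectors. The chi-squared distribution function with $n$ degrees of freedom is $\chi_n^2$.

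## 2 Stochastic MPC with relaxed constraints

### 2.1 Problem formulation

The setting is that of [1]. Consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m, \tag{1}$$

where $x_0$ is given and the $w_k$ are i.i.d. with zero mean and covariance $\Gamma_w$. A gain $K$, matrices $W_x,W_u\succ0$ and a rate $\lambda\in(0,1)$ satisfy, with $A_K=A+BK$,

$$A_KW_xA_K^\top\preceq\lambda^2W_x,\qquad K^\top W_u^{-1}K\preceq W_x^{-1},\qquad \Gamma_w\preceq(1-\lambda)^2W_x. \tag{2}$$

The first condition says that $W_x^{-1/2}A_KW_x^{1/2}$ has spectral norm at most $\lambda$. Also, $\mathbb E|w_k|^2=\operatorname{tr}(W_x^{-1}\Gamma_w)$. Hence (2) gives

$$|A_Kx|\le\lambda|x|,\qquad |Kx|\le|x|,\qquad \mathbb E|w_k|^2\le n(1-\lambda)^2. \tag{3}$$

The constraint sets $\mathbb X,\mathbb U$ and the radii $r_x,r_u,\rho$ satisfy

$$\{|x|\le r_x\}\subseteq\mathbb X,\qquad \{|u|\le r_u\}\subseteq\mathbb U,\qquad 0<\rho\le r_N:=\min\{r_x,r_u\}. \tag{4}$$

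Conditions (2) and (4) are assumed throughout. The violation level is $\varepsilon=n/\rho^2$ in general, and $\varepsilon=1-\chi_n^2(\rho^2)$ for Gaussian noise. The tightened radii are

$$t_\ell(r)=r-\rho(1-\lambda^\ell)=(r-\rho)+\rho\lambda^\ell. \tag{5}$$

For a horizon $N\ge1$, the relaxed problem is

$$\Delta(x_k)=\min_{z,v,\bar r_x,\bar r_u}\ \max\{\bar r_x-r_x,\ \bar r_u-r_u,\ 0\} \tag{6}$$

subject to

$$z_0=x_k,\qquad z_{\ell+1}=Az_\ell+Bv_\ell\quad(\ell\in\mathbb N_0^{N-1}),\qquad \bar r_x\ge r_x,\quad \bar r_u\ge r_u, \tag{6a}$$

$$|z_\ell|\le t_\ell(\bar r_x)\quad(\ell\in\mathbb N_1^{N}),\qquad |v_\ell|\le t_\ell(\bar r_u)\quad(\ell\in\mathbb N_1^{N-1}),\qquad |z_N|\le t_N(\bar r_u). \tag{6b}$$

In [1] the inequalities (6b) are squared, which is equivalent because their right-hand sides are positive. The controller applies $u_k=v_0$. Optimal solutions are understood to be selected measurably, and their radii are denoted by $\bar r_x^\star(x_k)$ and $\bar r_u^\star(x_k)$.

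Every plan is continued beyond the horizon by

$$v_\ell=Kz_\ell,\qquad z_{\ell+1}=A_Kz_\ell\qquad(\ell\ge N). \tag{7}$$

The states and inputs predicted under this plan are $x_{\ell|k}=z_\ell+e_\ell$ and $u_{\ell|k}=v_\ell+Ke_\ell$, where $e_0=0$ and $e_{\ell+1}=A_Ke_\ell+w_{k+\ell}$.

### 2.2 On the claim of recursive feasibility in expectation

Theorem 3 of [1] assumes

$$\rho^2\ge\frac{n(1-\lambda)}{1+\lambda} \tag{8}$$

and makes three assertions. The first is that (6) is always feasible. The second is that

$$\mathbb E\{f(x_{k+1})\mid x_k\}\le f(x_k)\qquad\text{for } f=\bar r_x^\star,\ \bar r_u^\star,\ \Delta. \tag{9}$$

The third repeats (9) for the scalings $\bar r_x^\star/r_x$ and $\bar r_u^\star/r_u$, and adds that the optimal solution satisfies, for all $\ell\ge0$,

$$\Pr\Big\{x_{\ell|k}\in\frac{\bar r_x}{r_x}\mathbb X\ \Big|\ x_k\Big\}\ge1-\varepsilon,\qquad \Pr\Big\{u_{\ell|k}\in\frac{\bar r_u}{r_u}\mathbb U\ \Big|\ x_k\Big\}\ge1-\varepsilon. \tag{10}$$

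If $\Delta(x_k)=0$, then (9) forces $\Delta(x_{k+1})=0$ almost surely. For noise with full support, this happens only in a trivial case.

**Proposition 1 (Failure of (9)).** *Suppose that $w_k$ lies in every nonempty open set with positive probability. If $\operatorname{range}A\subseteq\operatorname{range}B$, then $\Delta\equiv0$. Otherwise, (9) fails for $\Delta$ and for $\bar r_x^\star$ at every state with $\Delta(x_k)=0$, including $x_k=0$.*

*Proof.* In the first case, choose $v_0$ with $z_1=0$ and use zero inputs afterwards.

In the second case, $d(x)=\min_v|Ax+Bv|$ is a nonzero seminorm, so $\{d>r_x\}$ is open and nonempty. At a state $x$ in this set, every feasible point has $\bar r_x\ge|z_1|\ge d(x)>r_x$. Whatever input is applied, $x_{k+1}$ falls in this set with positive probability. Since $\bar r_x^\star\ge r_x$ and $\Delta\ge0$ everywhere,

$$\mathbb E\{\bar r_x^\star(x_{k+1})\mid x_k\}>r_x,\qquad \mathbb E\{\Delta(x_{k+1})\mid x_k\}>0.$$

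On the other hand, $\Delta(x_k)=0$ implies $\bar r_x^\star(x_k)=r_x$. The zero plan shows that $\Delta(0)=0$. ∎

The double integrator of [1] has an invertible $2\times2$ matrix $A$, a single input and nondegenerate Gaussian noise, so it falls in the second case.

**Remark 1 (The gap).** The argument in [1, Appendix B] bounds the expected left-hand side of each squared constraint and then infers (9). However, the relaxation that a plan needs is the positive part of its largest constraint violation. This can have positive mean even when every violation has negative mean.

## 3 Ellipsoidal tightening

### 3.1 Reachable sets for the error

The first lemma is the reachable-set bound that [1] takes from [13]. For independent noise it has a direct proof.

**Lemma 1.** *For every $\ell\ge1$, $\Pr\{|e_\ell|\le\rho(1-\lambda^\ell)\}\ge1-\varepsilon$.*

*Proof.* By independence and (2),

$$\operatorname{cov}(e_\ell)=\sum_{j=0}^{\ell-1}A_K^j\Gamma_w(A_K^j)^\top\preceq(1-\lambda)^2\sum_{j=0}^{\ell-1}\lambda^{2j}\,W_x\preceq(1-\lambda^\ell)^2W_x,$$

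where the last step uses $\sum_j\lambda^{2j}\le(\sum_j\lambda^j)^2$. Thus $g=W_x^{-1/2}e_\ell/(1-\lambda^\ell)$ has zero mean and covariance $S\preceq I$. Markov's inequality gives $\Pr\{\|g\|>\rho\}\le n/\rho^2$. For Gaussian noise, $g$ has the law of $S^{1/2}g_0$ with $g_0$ standard normal, and $\|S^{1/2}g_0\|\le\|g_0\|$. ∎

### 3.2 Tightened constraints beyond the horizon

**Lemma 2.** *Every feasible point of (6), continued by (7), satisfies $|z_\ell|\le t_\ell(\bar r_x)$ and $|v_\ell|\le t_\ell(\bar r_u)$ for all $\ell\ge1$, and $|z_\ell|\le t_\ell(\bar r_u)$ for all $\ell\ge N$.*

*Proof.* For $r\ge\rho$ we have $t_{\ell+1}(r)-\lambda t_\ell(r)=(1-\lambda)(r-\rho)\ge0$. For $\ell\ge N$, (3) gives $|z_{\ell+1}|\le\lambda|z_\ell|$ and $|v_\ell|\le|z_\ell|$. Both bounds on $z_N$ therefore propagate by induction, and the one involving $\bar r_u$ also bounds $v_\ell$. The indices $\ell<N$ are covered by (6b). ∎

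## 4 Recursive feasibility guarantees

### 4.1 Feasibility in mean square

Take a feasible point at $x_k$, continue it by (7), and apply $u_k=v_0$. The shifted plan is

$$z_\ell^+=z_{\ell+1}+A_K^\ell w_k,\qquad v_\ell^+=v_{\ell+1}+KA_K^\ell w_k\qquad(\ell\ge0). \tag{11}$$

It satisfies $z_0^+=x_{k+1}$ and $z_{\ell+1}^+=Az_\ell^++Bv_\ell^+$, so it is a nominal trajectory from the next measured state.

**Theorem 1.** *Consider system (1) under (2) and (4).*

*(i) Problem (6) has an optimal solution for every $x_k\in\mathbb R^n$.*

*(ii) Suppose that (8) holds. For every feasible point, the shifted plan satisfies (6b) in mean square with the same radii:*

$$\begin{aligned}
\mathbb E\{|z_\ell^+|^2\mid x_k\}&\le t_\ell(\bar r_x)^2\qquad(\ell\in\mathbb N_1^N),\\
\mathbb E\{|v_\ell^+|^2\mid x_k\}&\le t_\ell(\bar r_u)^2\qquad(\ell\in\mathbb N_1^{N-1}),\\
\mathbb E\{|z_N^+|^2\mid x_k\}&\le t_N(\bar r_u)^2.
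\end{aligned}$$

*(iii) Every feasible point satisfies the chance constraints (10) for all $\ell\ge1$.*

The proof is given in Appendix A.

**Remark 2 (Comparison with [1, Theorem 3]).** No hypothesis has been added. The conclusion is weakened in two places: condition (ii) replaces (9), and $\ell=0$ is excluded from (10). The example in Section 5 shows that neither of the original assertions can be kept.

### 4.2 Bounds on the optimal relaxation

To state what does hold for $\Delta$, define

$$\xi_k=\big(|w_k|-\rho(1-\lambda)\big)_+,\qquad \kappa=\big(\lambda(r_x-\rho)-(r_N-\rho)\big)_+,\qquad \Delta_0=\frac{\kappa}{1-\lambda}+\frac{\lambda n}{4\rho}.$$

Here $\xi_k$ is the excess of the noise over the first tightening step, and $\kappa=0$ whenever $r_x\le r_u$.

**Theorem 2.** *Consider system (1) under (2) and (4), with $u_k$ the first input of an optimal solution of (6). For every realization of $w_k$,*

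$$\Delta(x_{k+1})\le\min\{\Delta(x_k),\ \lambda\Delta(x_k)+\kappa\}+\lambda\xi_k. \tag{12}$$

*Consequently:*

*(i) $\Pr\{\Delta(x_{k+1})\le\Delta(x_k)\mid x_k\}\ge1-\varepsilon$ at every state.*

*(ii) $\mathbb E\{\Delta(x_{k+1})\mid x_k\}\le\Delta(x_k)+\lambda(1-\lambda)n/(4\rho)$ at every state.*

*(iii) $\mathbb E\{\Delta(x_{k+1})\mid x_k\}\le\lambda\Delta(x_k)+(1-\lambda)\Delta_0$ at every state. In particular, (9) holds for $\Delta$ whenever $\Delta(x_k)\ge\Delta_0$, and*

$$\mathbb E\{\Delta(x_k)\}\le\lambda^k\Delta(x_0)+(1-\lambda^k)\Delta_0\qquad\text{for all }k\ge0.$$

The proof is given in Appendix B. It does not use (8).

**Remark 3 (The two radii).** The optimal radii need not be unique, but $\bar r_x^\star=r_x+\Delta$ and $\bar r_u^\star=r_u+\Delta$ is always an optimal choice. With this choice, the three inequalities in (9) coincide. They then hold whenever $\Delta(x_k)\ge\Delta_0$. By (12), they hold at every state if $|w_k|\le\rho(1-\lambda)$ almost surely.

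## 5 An exactly solvable example

Take any $N\ge1$ and

$$A=\begin{bmatrix}1&0\\0&1/2\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad K=\begin{bmatrix}-1&0\end{bmatrix},\qquad w_k\sim\mathcal N(0,I/4).$$

Let $W_x=I$, $W_u=1$, $\lambda=1/2$, $\rho=r_x=r_u=2$, $\mathbb X=[-2,2]^2$ and $\mathbb U=[-2,2]$. Conditions (2), (4) and (8) hold, and $\kappa=0$.

Write $x=(p,q)$. The second component of $z_\ell$ is $2^{-\ell}q$ for any inputs. The choice $v_0=-p$, followed by zero inputs, makes every other constrained quantity vanish. The feasible radii are therefore exactly those with

$$\bar r_x\ge2+\tfrac12(|q|-2)_+,\qquad \bar r_u\ge2+2^{-N}(|q|-2)_+,$$

and $\Delta(x)=\tfrac12(|q|-2)_+$. This has three consequences.

- At $x_k=(0,2)$, both optimal radii equal $2$. With probability greater than $0.02$, the second component of $w_k$ exceeds $1$, and then both radii exceed $2$ at time $k+1$. Since they are never below $2$, all three inequalities in (9) fail, for every selection of optimal solutions.
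- At $x_k=(3,0)$, we have $\Delta(x_k)=0$ and $x_k\notin\mathbb X$. Hence (10) fails for $\ell=0$.
- For $x_k=(0,q)$ with $q\ge2$ and $w_k=(0,s)$ with $s\ge1$, we have $\Delta(x_{k+1})=\tfrac12\Delta(x_k)+\tfrac12(s-1)$. Hence (12) can hold with equality.

## 6 Conclusion

Under noise with full support, the optimal relaxation of [1] cannot be non-increasing in expectation at every state unless it vanishes identically. Under the original hypotheses, the mean-square form of the result is true and reduces to one scalar estimate. The optimal relaxation itself obeys the drift bound of Theorem 2. We have not determined whether the offset $\kappa$, which can be positive only when $r_u<r_x$, is necessary.

## Appendix

## A Proof of Theorem 1

### A.1 Proof of condition (i)

Any input sequence is feasible with large enough radii. We may take $v_0$ orthogonal to $\ker B$. A bound on the cost then bounds the radii, hence every vector in (6b), hence also $v_0$, because $Bv_0=z_1-Ax_k$. The feasible sublevel sets are thus compact, and the minimum is attained.

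### A.2 Proof of condition (ii)

Written for the plan (11), every constraint in (6b) has the form $|y+Mw_k|\le t_\ell(r)$. Here $\ell\ge1$, $r\in\{\bar r_x,\bar r_u\}$, and $(y,M)$ is either $(z_{\ell+1},A_K^\ell)$ or $(v_{\ell+1},KA_K^\ell)$. In every case, Lemma 2 and (3) give

$$|y|\le t_{\ell+1}(r),\qquad |Mw_k|\le\lambda^\ell|w_k|. \tag{13}$$

Drop the argument $r$. Since $r\ge\rho$, (5) gives

$$t_\ell-t_{\ell+1}=\rho(1-\lambda)\lambda^\ell,\qquad t_\ell+t_{\ell+1}\ge\rho(1+\lambda)\lambda^\ell. \tag{14}$$

Given $x_k$, the vector $y$ is fixed and $w_k$ has zero mean, so the cross term in $|y+Mw_k|^2$ has zero mean. Therefore

$$\mathbb E\{|y+Mw_k|^2\mid x_k\}\ \le\ t_{\ell+1}^2+n(1-\lambda)^2\lambda^{2\ell}\ \le\ t_{\ell+1}^2+\rho^2(1-\lambda^2)\lambda^{2\ell}\ \le\ t_\ell^2.$$

The first step uses (13) and (3), the second uses (8), and the third is the product of the two relations in (14).

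### A.3 Proof of condition (iii)

The error $e_\ell$ is independent of $x_k$. By Lemma 1, $|Ke_\ell|\le|e_\ell|\le\rho(1-\lambda^\ell)$ with probability at least $1-\varepsilon$. On this event, Lemma 2 and the triangle inequality give $|x_{\ell|k}|\le\bar r_x$ and $|u_{\ell|k}|\le\bar r_u$. Now (4) yields (10). ∎

## B Proof of Theorem 2

### B.1 Proof of (12)

Write $\Delta=\Delta(x_k)$, so that $\bar r_x\le r_x+\Delta$ and $\bar r_u\le r_u+\Delta$. Relations (13) and (14) do not depend on (8), and they give

$$|y+Mw_k|\le t_\ell(r)+\lambda^\ell\big(|w_k|-\rho(1-\lambda)\big)\le t_\ell(r+\lambda\xi_k).$$

The shifted plan is thus feasible once both radii are raised by $\lambda\xi_k$. Hence $\Delta(x_{k+1})\le\Delta+\lambda\xi_k$.

For the other bound, put $b=r_x-\rho+\Delta+\xi_k\ge0$. Then

$$|x_{k+1}|\le t_1(\bar r_x)+|w_k|\le\rho+b.$$

The plan $\tilde z_\ell=A_K^\ell x_{k+1}$, $\tilde v_\ell=K\tilde z_\ell$ satisfies, for $\ell\ge1$,

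$$|\tilde v_\ell|\le|\tilde z_\ell|\le\lambda^\ell(\rho+b)\le t_\ell(\rho+\lambda b).$$

By the definition of $\kappa$, we have $\rho+\lambda b\le r_N+c$, where $c=\lambda\Delta+\kappa+\lambda\xi_k\ge0$. This plan is therefore feasible with radii $r_x+c$ and $r_u+c$, so $\Delta(x_{k+1})\le c$.

### B.2 Proof of conditions (i)–(iii)

Lemma 1 with $\ell=1$ gives $\Pr\{\xi_k=0\}\ge1-\varepsilon$, and (i) follows from (12).

Next, $(a-s)_+\le a^2/(4s)$ for $s>0$, because $(a-2s)^2\ge0$. With $a=|w_k|$ and $s=\rho(1-\lambda)$, (3) gives

$$\mathbb E\{\xi_k\}\le\frac{n(1-\lambda)}{4\rho}.$$

Taking conditional expectations in the two bounds of (12) proves (ii) and the first inequality of (iii). The bound on $\mathbb E\{\Delta(x_k)\}$ follows by induction on $k$. ∎

## References

[1] M. Fiacchini, M. Mammarella, F. Dabbene. Measured-state conditioned recursive feasibility for stochastic model predictive control. arXiv:2406.13522, 2024.

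[2] M. Fiacchini, M. Mammarella, F. Dabbene. Recursive feasibility for stochastic MPC and the rationale behind fixing flat tires. arXiv:2504.17718, 2025.

[3] L. Chisci, J. A. Rossiter, G. Zappa. Systems with persistent disturbances: predictive control with restricted constraints. *Automatica*, 37:1019–1028, 2001.

[4] L. Hewing, M. N. Zeilinger. Stochastic model predictive control for linear systems using probabilistic reachable sets. arXiv:1805.07145, 2018.

[5] L. Hewing, K. P. Wabersich, M. N. Zeilinger. Recursively feasible stochastic model predictive control using indirect feedback. arXiv:1812.06860, 2018.

[6] J. Köhler, M. N. Zeilinger. Recursively feasible stochastic predictive control using an interpolating initial state constraint. arXiv:2203.01073, 2022.

[7] L. Deori, S. Garatti, M. Prandini. A relaxation technique to ensure feasibility in stochastic control with input and state constraints. arXiv:1610.06315, 2016.

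[8] S. Yan, P. Goulart, M. Cannon. Stochastic model predictive control with discounted probabilistic constraints. arXiv:1807.07465, 2018.

[9] B. Kouvaritakis, M. Cannon. *Model Predictive Control: Classical, Robust and Stochastic*. Springer, 2016.

[10] K. P. Wabersich, M. N. Zeilinger. Predictive control barrier functions: enhanced safety mechanisms for learning-based control. arXiv:2105.10241, 2021.

[11] M. Lorenzen, F. Dabbene, R. Tempo, F. Allgöwer. Constraint-tightening and stability in stochastic model predictive control. arXiv:1511.03488, 2015.

[12] G. C. Calafiore. Collective tube model predictive control with distribution-free joint safety certificates. arXiv:2609.26339, 2026.

[13] M. Fiacchini, T. Alamo. Probabilistic reachable and invariant sets for linear systems with correlated disturbance. *Automatica*, 132, 2021.
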